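# Krylov–Bellman boosting with weak learners: The exact price of non-reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov–Bellman boosting (KBB) evaluates a policy by fitting the Bellman residual, adding the fit to a feature set, and re-solving the least-squares temporal difference equations. We ask how fast it converges when each fit is only guaranteed to have relative error $\varepsilon<1$. For reversible chains and fixed $\varepsilon$, the error decays on the time scale of the horizon $H=1/(1-\gamma)$. For general chains, we identify the exact worst-case rate through a scalar extremal problem for analytic functions. We then show that, up to universal constants, the corresponding time scale is
$$\frac{H}{1+\varepsilon\sqrt H}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{\pi/(2\arccos\gamma)} .$$
Thus any fixed relative error, however small, can force a number of rounds that is exponential in $\sqrt H$. The lower bound holds for finite chains, and the upper bound extends to nonlinear contractions such as optimal stopping.

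## 1 Introduction

Policy evaluation in a large state space requires function approximation. The least-squares temporal difference (LSTD) method [1] approximates the value function within the span of given features, so its accuracy depends on how those features are chosen. One can let the problem choose them, by appending the current Bellman residual at each round [2]. With exact residuals, this is a Krylov subspace method [3].

Xia and Wainwright [4] replaced the exact residual by a non-parametric fit, and called the result *Krylov–Bellman boosting*. Their guarantees assume a reversible chain. Their simulations suggest that this assumption matters little in practice, and they leave the non-reversible theory open.

The name of the algorithm raises a further question. Boosting classically turns a *weak* learner into an accurate one at a modest cost [5]. Here a weak learner is one that fits each residual with relative error at most $\varepsilon<1$. How many rounds does KBB need with such a learner?

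### 1.1 Our contributions

We answer this question for every discount factor and every $\varepsilon<1$. Theorem 1 bounds the Bellman residuals by the regression errors, with no assumption on either the errors or the reversibility of the chain. Its constant is optimal, so it determines the exact worst-case rate. Theorem 2 evaluates the resulting time scale up to universal constants. Two corollaries treat additive errors and compact transition operators, and Theorem 3 covers nonlinear contractions.

Three lines of earlier work are close to ours. First, Parr et al. [2] showed that an approximate residual is a direction of improvement when its angle to the true residual is below $\arccos\gamma$. This corresponds to $\varepsilon<\sqrt{1-\gamma^2}$. We show that the exponential slowdown begins at this scale.

Second, Feischl [6] proved a relaxed quasi-orthogonality property for nested Galerkin approximations. Gantumur [7] gave an explicit exponent and examples in which full quasi-orthogonality fails, and Feischl and Niederkofler [8] treated nonlinear problems. Geometric convergence of KBB for every $\varepsilon<1$ can be deduced from these results, so our contribution is the rate. For fixed $\varepsilon$, the exponent in [7] leads to a bound of $\exp(O(H\log H))$ rounds. We show that the answer is $\exp(\Theta(\sqrt H))$, and we find both the constant in the exponent and the order of the prefactor.

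Third, inexact conjugate gradient methods have been studied for symmetric problems [9, 10]. For nonsymmetric problems, Güttel and Nyman [11, 12] analyze flexible GMRES and obtain geometric rates below a threshold on the inner tolerance. That method uses different trial and test spaces, whereas LSTD uses the fitted features for both.

Our proofs adapt ideas from robust control. These are exponentially weighted frequency-domain inequalities [13], separation arguments showing that such inequalities are lossless [14], and Zames–Falb multipliers [15]. We combine them with the elementary half of Szegő's formula for the prediction error.

### 1.2 A preview

Define
$$b:=\frac{\arccos\gamma}{\pi},\qquad N(\gamma,\varepsilon):=\frac1{b(b+\varepsilon)}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{1/(2b)}. \tag{1}$$
Since $b^{-2}$ is of order $H$, this agrees with the expression in the abstract up to constants. We prove that the worst-case convergence factor $\rho^*$ satisfies $N/250\le 1/(1-\rho^*)\le 40N$. Here are some rounded values of $N$.

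| | $\varepsilon=0$ | $\varepsilon=0.1$ | $\varepsilon=0.5$ |
|---|---|---|---|
| $\gamma=0.9$ | $49$ | $58$ | $5.0\times10^2$ |
| $\gamma=0.99$ | $4.9\times10^2$ | $1.4\times10^3$ | $8.0\times10^6$ |
| $\gamma=0.999$ | $4.9\times10^3$ | $7.1\times10^5$ | $7.8\times10^{18}$ |

For the last entry, the time scale is below $5400$ rounds on every reversible chain. On some non-reversible chain, it exceeds $10^{16}$ rounds.

### 1.3 Paper organization and notation

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope. Two embedding arguments are deferred to the appendix.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the ambient Hilbert space, usually $L^2(\mu)$. Complex inner products are linear in the first argument. An integral with no measure shown is taken over the unit circle $\mathbb T$, with respect to normalized arc length. The geometric mean of $m\ge0$ is $\mathrm{GM}(m):=\exp\int\log m$. We let $\mathcal A$ denote the functions that are analytic near the closed unit disc and have real Taylor coefficients.

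## 2 Background

### 2.1 Markov reward processes

A Markov reward process (MRP) consists of a Markov chain with stationary distribution $\mu$, a reward $r\in L^2(\mu)$, and a discount factor $\gamma\in(0,1)$. The transition operator $P$ has norm at most one on $L^2(\mu)$. Hence the Bellman operator $\mathcal TV=r+\gamma PV$ is a $\gamma$-contraction, and its fixed point is the value function $V^*$.

With $Q:=I-\gamma P$, the Bellman residual is $B(V):=V-\mathcal TV=Q(V-V^*)$. It satisfies
$$(1-\gamma)\|V-V^*\|\le\|B(V)\|\le(1+\gamma)\|V-V^*\|,$$
so residuals and errors decay at the same geometric rate.

### 2.2 Krylov–Bellman boosting

Given features $\phi_1,\phi_2,\dots$, let $S_0=\{0\}$ and $S_t=\mathrm{span}\{\phi_1,\dots,\phi_t\}$. The LSTD solution $V_t$ and its residual $R_t$ are determined by
$$V_t\in S_t,\qquad R_t:=B(V_t)\perp S_t. \tag{2}$$
In particular, $V_0=0$ and $R_0=-r$. KBB takes $\phi_{t+1}$ to be an estimate of $R_t$, and we denote its error by
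$$\zeta_t:=\|\phi_{t+1}-R_t\|.$$
This quantity also accounts for LSTD errors. If the algorithm computes some $\widehat V_t$ and fits $B(\widehat V_t)$, then $\zeta_t$ is at most the regression error plus $2\|\widehat V_t-V_t\|$.

### 2.3 Weak learners

For $\varepsilon\in[0,1)$, a run is *$\varepsilon$-weak* if $\zeta_t\le\varepsilon\|R_t\|$ for all $t$. The worst-case convergence factor is
$$\rho^*(\gamma,\varepsilon):=\sup\ \limsup_{t\to\infty}\|V_t-V^*\|^{1/t},$$
where the supremum is over all MRPs with discount factor $\gamma$ and all $\varepsilon$-weak runs.

Reversible chains provide a benchmark. For them, $V_t$ minimizes $\|V-V^*\|_Q^2:=\langle V-V^*,Q(V-V^*)\rangle$ over $S_t$ [4, Lemma 1]. A line search along $\phi_{t+1}$ lowers this objective by $\langle R_t,\phi_{t+1}\rangle^2/\|\phi_{t+1}\|_Q^2$, which gives
$$\|V_{t+1}-V^*\|_Q^2\le\Big(1-\frac{1-\varepsilon^2}{2H}\Big)\|V_t-V^*\|_Q^2 .$$
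The time scale is therefore at most $4H/(1-\varepsilon^2)$. Without reversibility, LSTD no longer minimizes this objective.

## 3 Weak learners and their guarantees

### 3.1 The exact rate

For a function $G$, put
$$m_G:=1+\operatorname{Re}G-\gamma|G|.$$
Given $\rho\in(0,1)$, call $G\in\mathcal A$ *admissible* if $G(\rho)=0$ and $m_G>0$ on $\mathbb T$. Define
$$M_\gamma(\rho):=\sup_{G\text{ admissible}}\mathrm{GM}(m_G),\qquad \varepsilon_\gamma(\rho):=\sqrt{1-1/M_\gamma(\rho)}. \tag{3}$$
The choice $G=0$ shows that $M_\gamma(\rho)\ge1$, and Lemma 3 below shows that it is finite. Our first result says that $\varepsilon_\gamma(\rho)$ is the critical relative error for convergence at rate $\rho$.

**Theorem 1 (Exact tolerance).** *Let $\gamma,\rho\in(0,1)$.*

*(a) For every MRP, every sequence of features, and every $n\ge0$,*
$$\varepsilon_\gamma(\rho)^2\sum_{t=0}^n\rho^{-2t}\|R_t\|^2\le\sum_{t=0}^n\rho^{-2t}\zeta_t^2+\frac{\|r\|^2}{1-\rho^2}.$$

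*(b) If $\varepsilon_\gamma(\rho)\le\varepsilon<1$, there is an MRP with $r\neq0$ and an $\varepsilon$-weak run such that $\|R_t\|=\rho^t\|r\|$ for all $t$.*

*(c) If $\varepsilon_\gamma(\rho)<\varepsilon<1$, then for each $n$ there is an irreducible finite-state MRP with $r\ne0$ and an $\varepsilon$-weak run such that $\|R_t\|\ge\frac12\rho^t\|r\|$ for all $t\le n$.*

*Consequently, $\rho^*(\gamma,\varepsilon)=\sup\{\rho\in(0,1):\varepsilon_\gamma(\rho)\le\varepsilon\}$.*

See Section 4.1 for the proof.

The slow runs do not require an adversarial learner. In part (b), the features are orthogonal, and $\phi_{t+1}$ is the projection of $R_t$ onto the line that it spans. For $\varepsilon<1/\sqrt2$, Bessel's inequality then makes $\phi_{t+1}$ the unique least-squares fit to $R_t$ from the fixed class $\{c\phi_j:c\in\mathbb R,\ j\ge1\}$. This is the population version of the greedy rule OMP-TD [16].

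### 3.2 Explicit convergence guarantees

**Theorem 2 (Number of rounds).** *Let $\gamma\in(0,1)$, $\varepsilon\in[0,1)$, and $N=N(\gamma,\varepsilon)$.*

*(a) Suppose that the features, which may be random, satisfy $\mathbb E\zeta_t^2\le\varepsilon^2\,\mathbb E\|R_t\|^2$ for all $t$. Then*
$$\mathbb E\|R_n\|^2\le\pi^2H^2e^{-n/(20N)}\|r\|^2\qquad\text{for all }n\ge0.$$

*(b) If $\varepsilon>0$, the conclusions of Theorem 1(b) and (c) hold with $\rho=\max\{\gamma,\,1-250/N\}$.*

*Moreover, for every $\varepsilon\in[0,1)$,*
$$\frac1{40N}\le1-\rho^*(\gamma,\varepsilon)\le\frac{250}N. \tag{4}$$

See Section 4.3 for the proof.

The difference $1/\arccos\gamma-\sqrt{H/2}$ is bounded. Hence, uniformly over $\varepsilon\le1/2$,
$$\frac1{1-\rho^*}\asymp\frac H{1+\varepsilon\sqrt H}\exp\Big(\pi\sqrt{H/2}\,\operatorname{artanh}\varepsilon\Big).$$
The worst-case time scale is $O(H)$ if and only if $\varepsilon=O(H^{-1/2})$. It is polynomial in $H$ if and only if $\varepsilon=O(H^{-1/2}\log H)$.

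At the other extreme, fix $\gamma$ and let the learner's edge $\eta=\sqrt{1-\varepsilon^2}$ tend to zero. The time scale is then of order $\eta^{-\pi/\arccos\gamma}$, in place of the usual $\eta^{-2}$ of boosting.

**Some intuition.** The condition $m_G>0$ confines $G$ to the inside of a hyperbola whose asymptotes have half-angle $\arccos\gamma$. To certify tolerance $\varepsilon$, the function must grow from zero at $\rho$ to a value of order $\varepsilon^2H$ near the origin. Analytic maps into a narrow region grow slowly, and this growth requires a hyperbolic distance of order $\varepsilon\sqrt H$. The distance from $\rho$ to the origin is only about $\log\frac1{1-\rho}$.

### 3.3 Consequences for KBB

Statistical guarantees such as those in [4] bound the regression error additively. In that setting, we obtain a trade-off between the number of rounds and the error floor.

**Corollary 1 (Error floor).** *If $\mathbb E\zeta_t^2\le\sigma^2$ for all $t$, then for every $\varepsilon\in(0,1)$ and $n\ge0$,*
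$$\min_{t\le n}\mathbb E\|R_t\|^2\le\frac{\sigma^2+e^{-n/(20N(\gamma,\varepsilon))}\|r\|^2}{\varepsilon^2}.$$
*In particular, $\inf_t\mathbb E\|R_t\|^2\le\sigma^2$.*

The eventual residual thus carries no factor of the horizon. Reaching it can be slow, however. For $0<\varepsilon'<\varepsilon$, the $\varepsilon'$-weak run of Theorem 1(b) has $\zeta_t\le\sigma:=\varepsilon'\|r\|$. Its residual stays above $\sigma/\varepsilon$ for $\log(\varepsilon/\varepsilon')/\log(1/\rho)$ rounds.

Exact Krylov methods converge super-linearly for compact perturbations of the identity [17]. The next result shows what remains of this property with a weak learner.

**Corollary 2 (Compact perturbations).** *Suppose that $P=P_1+P_2$, where $\|P_1\|\le p\le1$ and $P_2$ is compact. Every $\varepsilon$-weak run satisfies*
$$\limsup_{t\to\infty}\|V_t-V^*\|^{1/t}\le\rho^*(\gamma',\varepsilon)\qquad\text{for all }\gamma'\in(p\gamma,1).$$
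*If $P$ is compact, the left side is at most $\varepsilon$, whatever the discount factor.*

Both corollaries are proved in Section 4.6.

### 3.4 Nonlinear contractions

The conditions (2) determine $V_t$ for any $\gamma$-contraction $\mathcal T$ of a real Hilbert space. An example is the optimal stopping operator $\mathcal TV=r+\gamma P\max\{g,V\}$ with $g\in L^2(\mu)$ [18].

**Theorem 3 (Nonlinear KBB).** *Theorem 2(a) and Corollary 1 hold for every $\gamma$-contraction of a real Hilbert space, with $\|r\|$ replaced by $\|R_0\|$.*

See Section 4.5 for the proof. Bellman operators of MRPs are a special case, so the bounds (4) also hold for this larger class.

## 4 Proofs

We repeatedly use the following identity, valid for vectors in any Hilbert space:
$$\|(1-\gamma^2)x-y\|^2-\gamma^2\|y\|^2=(1-\gamma^2)\big(\|x-y\|^2-\gamma^2\|x\|^2\big). \tag{5}$$

### 4.1 Proof of Theorem 1

Fix $\rho$ and $n$. Extend the run to all integer times by setting
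$$U_t=V_0\ \ (t<0),\qquad U_t=V_t\ \ (0\le t\le n),\qquad U_t=V^*\ \ (t>n).$$
For $z\in\mathbb T$, define the following elements of the complexified space:
$$R(z)=\sum_{t\in\mathbb Z}\rho^{-t}B(U_t)z^t,\qquad E(z)=\sum_{t\in\mathbb Z}\rho^{-t}(U_t-V^*)z^t,\qquad D=(1-\gamma^2)E-R.$$
The series converge absolutely. By Parseval's identity,
$$W_n:=\int\|R\|^2=W_-+\sum_{t=0}^n\rho^{-2t}\|R_t\|^2,\qquad W_-:=\frac{\rho^2\|R_0\|^2}{1-\rho^2}.$$

**Proposition 1.** *Suppose that $G$ is admissible and that*
$$\int|G|\,\|D\|^2\le\gamma^2\int|G|\,\|R\|^2. \tag{6}$$
*Then*
$$\sum_{t=0}^n\rho^{-2t}\big(\|R_t\|^2-\zeta_t^2\big)\le\frac{W_n}{\mathrm{GM}(m_G)}. \tag{7}$$

The proof is in Section 4.2. It uses only (2), (6), the nesting of the subspaces, and $\phi_{t+1}\in S_{t+1}$. In particular, it requires neither linearity nor $S_0=\{0\}$.

For the lower bound, we use the following standard fact, proved in Appendix A.1.

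**Lemma 1.** *Let $P_0$ be an operator of norm at most one on a separable real Hilbert space $\mathcal H$. There is a Markov chain with stationary distribution $\mu$, and a linear isometry $J:\mathcal H\to L^2(\mu)$, such that $PJ=JP_0$.*

#### Proof of part (a)

For an MRP, we have $E(z)-R(z)=\gamma PE(z)$. Identity (5) then gives $\|D(z)\|\le\gamma\|R(z)\|$ at every point, so (6) holds for every admissible $G$. Optimizing (7) over $G$ and rearranging yields
$$\varepsilon_\gamma(\rho)^2\,W_n\le W_-+\sum_{t=0}^n\rho^{-2t}\zeta_t^2,$$
which implies the claim.

#### Proof of part (b)

Put $\eta^2=1-\varepsilon^2$, so that $M_\gamma(\rho)\le\eta^{-2}$. We first obtain a measure by separation, and then build a run from it.

**Separation.** In the real Banach space $C(\mathbb T;\mathbb C)\times C(\mathbb T;\mathbb R)$, consider
$$\mathcal U=\{(G,h):\operatorname{Re}G-\gamma|G|>h\text{ on }\mathbb T\},$$
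$$\mathcal C=\{(G,\,m-\eta^2):G\in\mathcal A,\ G(\rho)=0,\ m>0\text{ continuous},\ \mathrm{GM}(m)\ge1\}.$$
The set $\mathcal U$ is a nonempty open convex cone. The set $\mathcal C$ is convex because the logarithm is concave. A common point would give $m_{G/\eta^2}>m/\eta^2$ on $\mathbb T$, and hence $M_\gamma(\rho)>\eta^{-2}$. So the sets are disjoint.

By the Hahn–Banach and Riesz theorems, there is a nonzero functional
$$L(G,h)=\operatorname{Re}\int G\,d\tau-\int h\,d\nu$$
that is nonnegative on the closure of $\mathcal U$ and nonpositive on $\mathcal C$. Here $\tau$ is a complex measure and $\nu$ is a real measure.

Taking $G=0$ and $h\le0$ shows that $\nu\ge0$. Taking $h=\operatorname{Re}G-\gamma|G|$ gives
$$\operatorname{Re}\int G\,d(\tau-\nu)\ge-\gamma\int|G|\,d\nu\qquad\text{for all continuous }G.$$
Therefore $d\tau=(1+a)\,d\nu$ for a function $a$ with $|a|\le\gamma$. Since $L\neq0$, we can normalize $\nu$ to be a probability measure.

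The first coordinate of $\mathcal C$ ranges over a real linear space. Thus $L\le0$ on $\mathcal C$ implies
$$\operatorname{Re}\int G(1+a)\,d\nu=0\qquad\text{for all }G\in\mathcal A\text{ with }G(\rho)=0. \tag{8}$$
It also implies that $\int m\,d\nu\ge\eta^2$ for each $m$ in the definition of $\mathcal C$. If $q$ is a polynomial with $q(0)=1$, Jensen's formula gives $\mathrm{GM}(|q|^2)\ge1$. Taking $m=|q|^2+\lambda$ and letting $\lambda\downarrow0$, we obtain
$$\int|q|^2\,d\nu\ge\eta^2. \tag{9}$$

**Construction of the run.** Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\int f\bar g\,d\nu$. Let $\mathcal H_t$ be the closed real span of $\{z^k:k\ge t\}$.

Let $K$ be multiplication by $\bar a$, compressed to $\mathcal H_0$, so that $\|K\|\le\gamma$. On $\mathcal H_0$, define
$$Q=(1-\gamma^2)(I+K)^{-1},\qquad P_0=(I-Q)/\gamma .$$
For $y=Qx$, we have $(1-\gamma^2)x-y=Ky$. Identity (5) therefore gives $\|P_0\|\le1$.

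Set $R_t=\rho^tz^t$ and $r=-R_0$, so that $\|R_t\|=\rho^t$ and $\|r\|=1$. Let $\phi_{t+1}$ be the component of $R_t$ orthogonal to $\mathcal H_{t+1}$. By (9), we have $\|\phi_{t+1}\|\ge\eta\rho^t$, and hence $\|\phi_{t+1}-R_t\|\le\varepsilon\|R_t\|$. Moreover, $\mathcal H_t=\mathbb R\phi_{t+1}\oplus\mathcal H_{t+1}$. It follows that $S_t=\mathcal H_0\ominus\mathcal H_t$ and $R_t\perp S_t$.

The vector $V_t:=Q^{-1}(R_t+r)$ has residual $R_t$, and it remains to check that $V_t\in S_t$. We have $V_0=0$. For $k\ge t\ge1$, equation (8) gives
$$(1-\gamma^2)\langle V_t-V_{t-1},z^k\rangle=\rho^{t-1}\operatorname{Re}\int(1+a)\,z^{k-t}(\rho-z)\,d\nu=0.$$
Thus $V_t-V_{t-1}\in S_t$, and induction gives $V_t\in S_t$. Lemma 1 transfers this run to an MRP.

#### Completing the proof

Part (c) follows from this construction by approximation; see Appendix A.2. If $\varepsilon<\varepsilon_\gamma(\rho)$, part (a) shows that $\sum_t\rho^{-2t}\|R_t\|^2$ is finite for every $\varepsilon$-weak run, so $\rho^*\le\rho$. Otherwise, part (b) gives $\rho^*\ge\rho$. Both cases occur, by Lemmas 2 and 3 below, and the formula for $\rho^*$ follows. ∎

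### 4.2 Proof of Proposition 1

**Using the LSTD equations.** For every $t\in\mathbb Z$ and $k\ge0$, we have $\langle U_t-U_{t-k},B(U_t)\rangle=0$. For $0\le t\le n$, this follows from (2). For other $t$, one of the two vectors is zero. Consequently,
$$\int z^k\langle E,R\rangle=\sum_t\rho^{k-2t}\langle U_{t-k}-V^*,B(U_t)\rangle=\rho^k\int\langle E,R\rangle .$$
Summing against the Taylor coefficients of $G$ gives $\int G\langle E,R\rangle=G(\rho)\int\langle E,R\rangle=0$.

Now substitute $(1-\gamma^2)E=R+D$. The Cauchy–Schwarz inequality and (6) give
$$\int\operatorname{Re}G\,\|R\|^2=-\operatorname{Re}\int G\langle D,R\rangle\le\gamma\int|G|\,\|R\|^2 .$$
Equivalently,
$$\int m_G\|R\|^2\le W_n. \tag{10}$$

**Using the fitted features.** We claim that every positive continuous $m$ satisfies
$$\int m\|R\|^2\ge\mathrm{GM}(m)\sum_{t=0}^n\rho^{-2t}\big(\|R_t\|^2-\zeta_t^2\big). \tag{11}$$
By uniform approximation, we may assume that $\log m$ is a trigonometric polynomial. Then $m(z)=\mathrm{GM}(m)|F(\bar z)|^2$, where $F$ is the exponential of a polynomial vanishing at zero. Write $F(z)=1+\sum_{k\ge1}F_kz^k$.

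For $0\le t\le n$, the coefficient of $z^t$ in $F(\bar z)R(z)$ is
$$\rho^{-t}\Big(R_t+\sum_{k=1}^{n-t}F_k\rho^{-k}R_{t+k}\Big).$$
Every term of the inner sum is orthogonal to $S_{t+1}$. Projecting onto $S_{t+1}$ shows that this coefficient has squared norm at least
$$\rho^{-2t}\big(\|R_t\|^2-\operatorname{dist}(R_t,S_{t+1})^2\big)\ge\rho^{-2t}\big(\|R_t\|^2-\zeta_t^2\big).$$
Parseval's identity proves (11). Taking $m=m_G$ and applying (10) completes the proof. ∎

### 4.3 Proof of Theorem 2

Introduce the shorthand
$$\theta:=b(b+\varepsilon)<\tfrac34,\qquad s_0:=\operatorname{artanh}\varepsilon .$$
Then $N=e^{s_0/b}/\theta$ and $\cosh^2s_0=1/(1-\varepsilon^2)$. We also have $1-\gamma\le\pi^2b^2/2<5b^2$. The following two lemmas, proved in Section 4.4, estimate the extremal problem (3) from both sides.

**Lemma 2.** *For $\rho=1-1/(40N)$, there is an admissible $G$ with*
$$\mathrm{GM}(m_G)\ge\frac1{1-\varepsilon^2}\Big(\frac{1+2\theta}{1+\theta}\Big)^2 .$$

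**Lemma 3.** *For $0<u\le\min\{\gamma,\rho\}$, we have $M_\gamma(\rho)\le1+\kappa\sinh^2(b\operatorname{arcosh}\Lambda)$, where*
$$\kappa=\frac{2\gamma(1-u^2)}{(1+\gamma)(\gamma-u^2)},\qquad\Lambda=\frac{(1+\rho)(1-u)}{(1-\rho)(1+u)}.$$
*In particular, taking $u=\rho$ gives $M_\gamma(\rho)=1$ for $\rho\le\gamma$.*

#### Proof of part (a)

We first show that the residuals are almost monotone:
$$\sqrt{1-\gamma^2}\,\|R_n\|\le\|R_t\|\qquad\text{for }0\le t\le n. \tag{12}$$
Let $\Delta=V_n-V_t$, which is orthogonal to $R_n$. Contractivity gives $\|R_n-R_t-\Delta\|\le\gamma\|\Delta\|$. Hence
$$\|R_t\|\ge\sqrt{\|R_n\|^2+\|\Delta\|^2}-\gamma\|\Delta\|\ge\sqrt{1-\gamma^2}\,\|R_n\|,$$
where the last step is the Cauchy–Schwarz inequality. In particular, the expectations below are finite.

Take $\rho$ and $G$ from Lemma 2. Taking expectations in (7) and dividing by $1-\varepsilon^2$ gives
$$\mathbb EW_n-W_-\le\Big(\frac{1+\theta}{1+2\theta}\Big)^2\mathbb EW_n\le\Big(1-\frac\theta2\Big)\mathbb EW_n .$$
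Thus $\mathbb EW_n\le2W_-/\theta$.

The quantity $(1-\rho^2)\rho^{2n}W_n$ is a convex combination of $\|R_0\|^2,\dots,\|R_n\|^2$. Combining this with (12), we find that
$$\mathbb E\|R_n\|^2\le\frac{2\rho^{2n}\|R_0\|^2}{\theta(1-\gamma^2)} .$$
The claim follows from $\theta\ge b^2\ge2/(\pi^2H)$, together with $1-\gamma^2\ge1/H$ and $\rho^{2n}\le e^{-n/(20N)}$. The last display also proves the left inequality in (4).

#### Proof of part (b)

We must show that $\varepsilon_\gamma(\rho)<\varepsilon$. If $\rho=\gamma$, this follows from Lemma 3. Otherwise $\rho=1-250/N>\gamma$, and we apply the lemma with $u=\gamma/(1+\theta)$.

**Bounding $\kappa$.** We have
$$\kappa=\Big(1+\frac{1-\gamma}{1+\gamma}\Big)\Big(1+\frac{(1-\gamma)u^2}{\gamma-u^2}\Big),\qquad\frac{u^2}{\gamma-u^2}=\frac\gamma{(1+\theta)^2-\gamma}\le\frac1{2\theta}.$$
Since $b<1/2$ and $\theta\ge b\varepsilon$, it follows that
$$\log\kappa\le5b^2+\frac{5b^2}{2\theta}\le\frac{5b}\varepsilon .$$

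**Bounding $\Lambda$.** Convexity of the tangent gives $\frac{1-\gamma}{1+\gamma}=\tan^2(\pi b/2)\le4b^2$. Hence
$$\frac{1-u}{1+u}=\frac{\theta+1-\gamma}{\theta+1+\gamma}\le5\theta,\qquad\Lambda\le\frac{10\theta}{1-\rho}=\frac{e^{s_0/b}}{25}.$$
Let $s=b\operatorname{arcosh}\Lambda$, which is positive because $u<\rho$. Since $e^{5/2}<12.5$, we have
$$s\le b\log(2\Lambda)<s_0-\tfrac52b .$$

On $(0,s_0]$, the derivative of $\log\sinh$ is at least $\coth s_0=1/\varepsilon$. Therefore $\sinh^2s<e^{-5b/\varepsilon}\sinh^2s_0$. Lemma 3 now gives
$$M_\gamma(\rho)<1+\sinh^2s_0=\frac1{1-\varepsilon^2},$$
as required.

This proves the right inequality in (4) for $\varepsilon>0$. For $\varepsilon=0$, Lemma 3 and Theorem 1(b) give $1-\rho^*\le1-\gamma\le5/N$. ∎

### 4.4 Proof of auxiliary lemmas for Theorem 2

Both proofs use the same parametrization. If $G=2\sinh^2\omega/(1-\gamma^2)$ with $\omega=x+iy$, then
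$$m_G=\frac{\cosh2x+\gamma}{1+\gamma}\cdot\frac{\cos2y-\gamma}{1-\gamma}. \tag{13}$$
This follows from $2\operatorname{Re}\sinh^2\omega=\cosh2x\cos2y-1$ and $2|\sinh\omega|^2=\cosh2x-\cos2y$.

#### 4.4.1 Proof of Lemma 2

Let $\rho_0=1/(1+\theta)$ and $\rho_1=\rho^2$. Since $1-\rho_1\le1/(20N)\le\theta/20$, we have $\rho_0<\rho_1<\rho$. Define
$$\psi(z)=A\,\frac{1-\rho_1z}{1-\rho_0z},\qquad A=\frac{1-\rho_0\rho}{1-\rho_1\rho},$$
so that $\psi(\rho)=1$. On $\mathbb T$, we have
$$\operatorname{Re}\big[(1-\rho_1z)(1-\rho_0\bar z)\big]=(1-\rho_0)(1-\rho_1)+\tfrac{\rho_0+\rho_1}2|1-z|^2>\rho_0|1-z|^2. \tag{14}$$
Thus $\operatorname{Re}\psi>0$ on the closed disc. Using the principal logarithm, set
$$h=\sinh(b\log\psi),\qquad G=\frac{2h^2}{1-\gamma^2}. \tag{15}$$
Then $G\in\mathcal A$ and $G(\rho)=0$.

Apply (13) with $x=b\log|\psi|$ and $y=b\varphi$, where $\varphi=\arg\psi\in(-\pi/2,\pi/2)$. The first factor is at least $\cosh^2x$. The second factor is
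$$1-\frac{\sin^2(b\varphi)}{\sin^2(b\pi/2)}\ge\cos^2\varphi .$$
To verify this inequality, note that $v\cot v$ decreases on $(0,\pi/2]$. Hence $|\sin(b\varphi)|/\sin(b\pi/2)$ is nondecreasing in $b\in(0,1]$, and it equals $|\sin\varphi|$ at $b=1$. We conclude that $m_G\ge\cosh^2x\cos^2\varphi>0$, so $G$ is admissible.

Since $\mathrm{GM}(|1-cz|)=1$ for $|c|\le1$, inequality (14) gives $\mathrm{GM}(\cos\varphi)\ge\rho_0$. Also $\int x=b\log A$, and $\log\cosh$ is convex. Therefore
$$\mathrm{GM}(m_G)\ge\frac{\cosh^2(b\log A)}{(1+\theta)^2}.$$
Finally,
$$A\ge\frac{1-\rho_0}{3(1-\rho)}=\frac{40\,e^{s_0/b}}{3(1+\theta)}\ge e^{s_0/b+2},$$
so that
$$\cosh(b\log A)\ge\cosh s_0\,(\cosh2b+\varepsilon\sinh2b)\ge(1+2\theta)\cosh s_0 .$$
This proves the lemma. ∎

#### 4.4.2 Proof of Lemma 3

Let $G$ be admissible. We bound $\mathrm{GM}(m_G)$ in terms of the real number $G(u)$, and then bound $G(u)$.

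**Reduction to one point.** Consider the rational function
$$k(z)=1-\gamma\cdot\frac{\gamma z-u}{\gamma-uz}\cdot\frac{1-uz}{z-u},$$
where the first fraction is the constant $-1$ if $u=\gamma$. Both fractions have modulus one on $\mathbb T$. Hence $|1-k|=\gamma$ there, and $\operatorname{Re}G-\gamma|G|\le\operatorname{Re}(kG)$.

We have $k(0)=0$, and the only pole of $k$ in the closed disc is at $u$. The residue theorem gives
$$\int kG=\frac{\gamma(1-\gamma)(1-u^2)}{\gamma-u^2}\,G(u)=\frac{\kappa(1-\gamma^2)}2\,G(u).$$
It follows that
$$\mathrm{GM}(m_G)\le\int m_G\le1+\frac{\kappa(1-\gamma^2)}2\,G(u). \tag{16}$$

**Bounding $G(u)$.** The function $m_G$ is superharmonic, so it is positive throughout the disc. At each point, write $G=2\sinh^2\omega/(1-\gamma^2)$ with $|\operatorname{Im}\omega|\le\pi/2$. By (13), we have $|\operatorname{Im}\omega|<\pi b/2$, and so $\omega$ is unique up to sign.

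The function $\chi=\cosh(\omega/b)$ is therefore well defined. It is analytic away from the zeros of $G$ and continuous at them, so it is analytic in the disc. Moreover, $\operatorname{Re}\chi>0$ and $\chi(\rho)=1$. Harnack's inequality, with $d=(\rho-u)/(1-\rho u)$, gives
$$\operatorname{Re}\chi(u)\le\frac{1+d}{1-d}=\Lambda .$$
If $G(u)\le0$, the lemma follows directly from (16). Otherwise we may take $\omega(u)>0$. Then $\omega(u)\le b\operatorname{arcosh}\Lambda$, and substituting into (16) proves the claim. ∎

### 4.5 Proof of Theorem 3

Linearity enters the proofs of Theorem 2(a) and Corollary 1 only through condition (6) for the function (15). We verify this condition for a general contraction by showing that
$$|h(z)|^2=\sum_{k\ge1}\alpha_k\,|1-\rho^kz^{-k}|^2\quad\text{on }\mathbb T,\qquad\alpha_k\ge0,\quad\sum_k\alpha_k<\infty. \tag{17}$$

To see why this suffices, note that the coefficient of $z^t$ in $(1-\rho^kz^{-k})R(z)$ is $\rho^{-t}y$, where $y=B(U_t)-B(U_{t+k})$. The corresponding coefficient for $D$ is $\rho^{-t}((1-\gamma^2)x-y)$, where $x=U_t-U_{t+k}$. Contractivity says that $\|x-y\|\le\gamma\|x\|$. By (5) and Parseval's identity, inequality (6) holds with the weight $|1-\rho^kz^{-k}|^2$ in place of $|G|$. Summing over $k$ with the coefficients $\alpha_k$ gives (6).

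To prove (17), let $f(z)=h(z)h(1/z)$. This function equals $|h|^2$ on $\mathbb T$ and is analytic on the annulus $\rho_1<|z|<1/\rho_1$. For $k\ge1$, its Laurent coefficients are
$$f_k=f_{-k}=\frac1{2\pi i}\oint_{\mathbb T}z^{k-1}h(z)h(1/z)\,dz .$$
Since $\psi(1/z)=A(z-\rho_1)/(z-\rho_0)$, the integrand is analytic in the disc off the segment $[\rho_0,\rho_1]$. The argument of $\psi(1/z)$ is $\pi$ on the upper side of this segment and $-\pi$ on the lower side. The endpoint singularities have order $b<1$, so we can collapse the contour onto the segment:
$$f_k=-\frac{\sin\pi b}\pi\int_{\rho_0}^{\rho_1}v^{k-1}h(v)\cosh\big(b\log|\psi(1/v)|\big)\,dv .$$
The function $\psi$ decreases on $(0,1)$, and $\psi(\rho)=1$. Hence $h>0$ on the segment, and $f_k<0$.

The point $\rho$ lies in the annulus, and $f(\rho)=0$. For $z\in\mathbb T$, we therefore have
$$f(z)=f(z)-f(\rho)=\sum_{k\ge1}|f_k|\big(\rho^k+\rho^{-k}-z^k-z^{-k}\big).$$
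This is (17) with $\alpha_k=|f_k|\rho^{-k}$. ∎

### 4.6 Proofs of the corollaries

**Proof of Corollary 1.** With $\rho$ and $G$ from Lemma 2, inequality (7) gives
$$\varepsilon^2W_n\le W_-+\sum_{t=0}^n\rho^{-2t}\zeta_t^2 .$$
Take expectations and multiply by $(1-\rho^2)\rho^{2n}$. The left side is then at least $\varepsilon^2\min_{t\le n}\mathbb E\|R_t\|^2$, and the right side is at most $\rho^{2n}\|R_0\|^2+\sigma^2$. For the last assertion, let $n\to\infty$ and then $\varepsilon\to1$. ∎

**Proof of Corollary 2.** Let $\Pi$ be the projection onto the closure $S_\infty$ of $\bigcup_tS_t$. By Theorem 2, we have $V^*\in S_\infty$. Compress $P$, $P_1$ and $P_2$ to $S_\infty$, and replace $r$ by $\Pi r$. This leaves $V_t$ and $V^*$ unchanged. It subtracts $\|(I-\Pi)R_t\|^2$ from both $\|R_t\|^2$ and $\zeta_t^2$, so the run remains $\varepsilon$-weak. We may therefore assume that the projections $\Pi_j$ onto $S_j$ converge strongly to $I$.

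Compactness gives $\|P_2Q^{-1}(I-\Pi_j)\|\to0$. For $y\perp S_j$ and $x=Q^{-1}y$, we have $\|y\|\le2\|x\|$. Once $j$ is large, it follows that
$$\|x-y\|=\gamma\|Px\|\le\big(p\gamma+2\|P_2Q^{-1}(I-\Pi_j)\|\big)\|x\|\le\gamma'\|x\| .$$

Now start the construction of Section 4.1 at time $j$, with $\gamma'$ in place of $\gamma$ in the definitions of $D$ and $m_G$. We have $R(z)\perp S_j$ and $E(z)=Q^{-1}R(z)$, so (5) gives (6) with $\gamma'$. For $\rho\in(\rho^*(\gamma',\varepsilon),1)$, Theorem 1 gives $M_{\gamma'}(\rho)>1/(1-\varepsilon^2)$. Proposition 1 then shows that $\sup_nW_n<\infty$, which proves the first claim.

If $P$ is compact, then $\gamma'$ can be arbitrarily small. For $\rho\in(\varepsilon,1)$, take $G=2\rho(\rho-z)/(1-\rho^2)$. On $\mathbb T$, the function $1+\operatorname{Re}G=|1-\rho z|^2/(1-\rho^2)$ is positive, with geometric mean $1/(1-\rho^2)>1/(1-\varepsilon^2)$. Both properties persist after subtracting $\gamma'|G|$ for small $\gamma'$. Hence $\rho^*(\gamma',\varepsilon)\le\rho$ for such $\gamma'$, and we let $\rho\downarrow\varepsilon$. ∎

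## 5 Discussion

We have determined the worst-case rate of Krylov–Bellman boosting with a weak learner. For a fixed relative error $\varepsilon\in(0,1)$, dropping reversibility changes the time scale from $O(H)$ to $\exp(\Theta(\sqrt H))$.

The result also indicates how accurately each residual should be fitted. Suppose that the learner retains its guarantee when applied to the unfitted part of a residual. Then $k$ inner boosting steps reduce the relative error to $\varepsilon^k$. For fixed $\varepsilon$, taking $k=O(\log H)$ makes this at most $b$, which restores a time scale of $O(H)$ LSTD solves. Re-solving LSTD after every weak fit can therefore be exponentially slower than solving it less often.

The lower bounds are worst-case statements, and they do not conflict with the experiments in [4]. They use systematic fitting errors, and the finite examples need at least as many states as rounds. It remains open whether the extremal problem (3) has a closed-form value, and whether nonlinear contractions have exactly the same worst-case factor as linear ones.

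## A Further proofs

### A.1 Proof of Lemma 1

This is the usual Gaussian construction [19]. Let $(e_i)$ be an orthonormal basis of $\mathcal H$. Let $X$ and $\xi$ be independent sequences of independent standard Gaussians, and let $\mu$ be the law of $X$. The map $J:f\mapsto X(f):=\sum_i\langle f,e_i\rangle X_i$ is an isometry into $L^2(\mu)$.

With $C=(I-P_0^*P_0)^{1/2}$, define $X_i'=X(P_0e_i)+\xi(Ce_i)$. These variables are centered and jointly Gaussian with identity covariance, so $X'$ has law $\mu$. The conditional law of $X'$ given $X$ is therefore a transition kernel with stationary distribution $\mu$. It satisfies $\mathbb E[X'(f)\mid X]=X(P_0f)$, which is the relation $PJ=JP_0$. ∎

### A.2 Proof of Theorem 1(c)

Take the run on $\mathcal H_0$ constructed in part (b), with relative error $\varepsilon_\gamma(\rho)<\varepsilon$. Its features are linearly independent, so the LSTD matrices are invertible. Hence $R_0,\dots,R_n$ depend continuously on the operator, the reward and the first $n$ features. The strict inequalities
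$$\zeta_t<\varepsilon\|R_t\|\ \ (t<n),\qquad\|R_t\|>\tfrac12\rho^t\|r\|\ \ (t\le n) \tag{18}$$
therefore survive small perturbations.

Compress $P_0$ to the span of $r$ and the vectors $\phi_j,P_0\phi_j$ for $j\le n$. This does not change the first $n$ rounds. Then multiply the operator by a scalar slightly below one. We may thus assume that (18) holds on $\mathbb R^d$, with $\|P_0\|<1$.

Next we use the standard shift model [20]. With $C=(I-P_0^*P_0)^{1/2}$, the map $f\mapsto(CP_0^jf)_{j\ge0}$ is an isometry into $\ell^2(\mathbb N;\mathbb R^d)$, because the squared norms telescope. It carries $P_0$ to the left shift. Truncate the images of the reward and the features to their first $\ell$ entries. For large $\ell$, the inequalities (18) still hold, and the run stays in the shift-invariant subspace of sequences supported on those entries.

Finally, consider the chain with states $(i,j,s)$, where $1\le i\le d$, $0\le j<\ell$ and $s=\pm1$. If $j<\ell-1$, it moves to $(i,j+1,s)$. Otherwise it moves to $(i',0,s')$, with $(i',s')$ uniformly distributed. This chain is irreducible, and its stationary distribution is uniform.

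On functions of the form $(i,j,s)\mapsto\sqrt{d\ell}\,s\,f_{ij}$, the $L^2$ norm equals the Euclidean norm of $f$, and the transition operator acts as the truncated left shift. This realizes (18) on a finite MRP. Using exact residuals from round $n$ onward completes an $\varepsilon$-weak run. ∎
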